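\documentclass[a4paper, english]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\multi}{\mathcal{M}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\DeclareMathOperator{\df}{df}

\title[Identification from counts]{Nonparametric identification from counts and the statistical limits of exact Ecological Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ecological inference seeks the cells of a collection of tables from their
margins. It is generally held to be impossible unless one restricts the way
individual behaviour depends on the composition of each unit. We show that it
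is possible without any such restriction if one works with exact counts rather
than frequencies, and if the sizes of the units vary independently of their
cell probabilities.

For $2\times2$ tables, the margins then identify the entire distribution of the
cell probabilities, and the best prediction of each hidden table is an explicit
function of the distribution of the margins. For a general aggregate $Y=AX$,
the distribution is identified if and only if the sizes are unbounded and the
hidden table has at most one degree of freedom.

We also determine how much data is needed. For every list of sizes, every number
of candidates and every level of heterogeneity, we give the minimax risk for
the average table up to universal constants. It equals the risk of an exit poll
whose sample size is given by an explicit formula. With $K$ units of sizes
between $N$ and $2N$, the best unit-level predictions can be learnt exactly when
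$K\gg N^2$. We obtain the minimax rates for the whole distribution and for
elections with any number of rounds as well.
\end{abstract}

\maketitle

\section{Introduction and setting}

\subsection{Motivation}

Election returns give the number of votes for each candidate, at each round, in
each polling station. They do not say how many voters moved from one candidate
to another. Most methods for inferring these transfers treat the returns as
frequencies. \citet{voldoire} argue that one should use the exact multinomial
likelihood of the counts, and their saddlepoint Monte Carlo method makes this
feasible for the 60\,000 polling stations of a French election.

Their models assume that all stations share the same table of probabilities, or
the same transition rates, possibly after adjusting for a covariate. They
observe that the first assumption fails, and leave hierarchical models outside
their scope. This raises a statistical question. Suppose that each station has
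its own table, and that its transition rates may depend in any way on its
composition. Frequencies then only yield bounds. Do exact counts contain more,
and if so, how much more?

This paper answers both questions. Counts contain more because the \emph{same}
voters are counted twice, so that the sampling fluctuations of the two margins
are dependent. At a single station size, this dependence can be imitated
exactly by heterogeneity between stations. We show that it cannot be imitated
at all sizes at once, and we find how close the best imitation comes.

\subsection{Formalization of the problem}\label{sub:formal}

Let $A$ be a $d_Y\times d_X$ integer matrix with distinct columns
$A_1,\dots,A_{d_X}$, where $d_X\geq2$. Stations $k=1,\dots,K$ have known sizes
$n_k$, and independently across stations,
\begin{equation}\label{eq:model}
  p^k\sim G,\qquad X^k\mid p^k\sim\multi(n_k,p^k),\qquad Y^k=AX^k.
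\end{equation}
Only the $Y^k$ are observed. The law $G$ on the simplex is unknown and
arbitrary, and we write $\bar p=\E[p]$. The substantive assumption is that $G$
does not depend on the size. We discuss it in Section~\ref{sub:endogenous}.

In a two-round election, $p$ is an $I\times J$ table with $I,J\geq2$, and
$Y=(R,C)$ consists of the row and column sums of $X$. We write $r$ and $c$ for
the row and column sums of $p$, and
\[
  \delta\coloneqq p-rc^\top
\]
for the association between the rounds within a station. Since $G$ is
arbitrary, so are the contextual effects, that is, the dependence of the
transition rates $p_{ij}/r_i$ on $r$. For $2\times2$ tables we use $R,C,r,c$
and $\delta$ for the scalars attached to the first row and column, and we let
$\omega=\delta/\{r(1-r)c(1-c)\}^{1/2}$ be the correlation between the two votes
of one individual ($\omega=0$ if the denominator vanishes).

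We denote by $P^n_p$ and $P^n_G$ the mass functions of $Y$ at size $n$, given
$p$ and under $G$. The norm $\|\cdot\|$ is Euclidean, for tables as for
vectors, and $(n)_j=n(n-1)\cdots(n-j+1)$. The symbols $\lesssim$ and $\asymp$
hide universal constants, unless stated otherwise.

\subsection{Related works in ecological inference}

If one observes $(r,c)$ in place of the counts, any data set is fitted
perfectly by the neighbourhood model $\delta=0$ of \citet{freedman}, and only
bounds are available \citep{duncan,cross}. Point estimates rest on restrictions
on contextual effects, in ecological regression \citep{goodman} as well as in
random coefficient models, parametric \citep{king} or not \citep{beran,imai}.
See \citet{kuriwaki} for a recent assessment of these assumptions, and
\citet{elzayn} for bounds under sign restrictions. The information in the exact
margins has been studied for one table, or for tables with common parameters
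\citep{plackett,steelbeh,forcina}.

The closest earlier idea concerns second moments. The covariance of two group
averages is a between-group term plus a within-group term divided by the size
\citep{steelholt}, and contrasts between sizes can separate such terms, as in
the work of \citet{graham} on peer effects. Our estimator of the average table
is a weighted version of this idea. What is new, to our knowledge, is the
identification of the station-level predictions and of $G$ itself, and the
minimax theory, whose lower bounds apply to every use of the exact likelihood.

We borrow several tools. Proposition~\ref{prop:robbins} is in the spirit of the
empirical Bayes formula of \citet{robbins}. The lower bounds start from the
expansion of the bivariate binomial law of \citet{aitken}, and from the
orthogonal polynomials of the beta-binomial model \citep[see][]{diaconis}.
Theorem~\ref{thm:law} uses moment matching, as \citet{tian} and \citet{vinayak}
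do for binomial mixtures that are observed without aggregation.

Section~\ref{s:ident} deals with identification, Section~\ref{s:rates} with
optimal rates, and Section~\ref{s:application} with their consequences for the
study of elections. The theorems are proved in the appendices.

\section{Identification from counts}\label{s:ident}

\subsection{Principle}

Take a $2\times2$ table of size $n$, and delete one voter at random. Under
\eqref{eq:model}, what remains is distributed as a station of size $n-1$. Now
consider the quadrant $\{R\geq a,\,C\geq b\}$. A station in this quadrant
leaves it if $R=a$ and the deleted voter is in the first row, or if $C=b$ and
the deleted voter is in the first column. Both happen together only at the
corner $(a,b)$, and there with probability $X_{11}/n$. Inclusion--exclusion
thus proves the following formula, in which $\pr_n$ refers to size $n$ and
$S_n(a,b)=\pr_n(R\geq a,\,C\geq b)$.

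\begin{prop}\label{prop:robbins}
For every $G$, at size $n$, and whenever the denominator is positive,
\begin{multline*}
  \E[X_{11}\mid R=a,\,C=b]\\
  =\frac{a\,\pr_n(R=a,C\geq b)+b\,\pr_n(R\geq a,C=b)
         -n\{S_n(a,b)-S_{n-1}(a,b)\}}{\pr_n(R=a,\,C=b)}.
\end{multline*}
\end{prop}

The left-hand side is the prediction of the hidden cell that an analyst who
knew $G$ would make. The right-hand side involves only the distribution of the
margins.

\subsection{The distribution of the hidden table}

The same phenomenon extends well beyond conditional means. Given a set
$\mathcal S$ of sizes, we say that a function of $G$ is \emph{identified} if it
is determined by $(P^n_G)_{n\in\mathcal S}$. The number of degrees of freedom
of the hidden table is
\[
  \df(A)\coloneqq\dim\Big\{v\in\R^{d_X}:Av=0,\ \sum_jv_j=0\Big\},
\]
which equals $(I-1)(J-1)$ for a two-round election.

\begin{thm}\label{thm:ident}
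\leavevmode
\begin{enumerate}
\item[(a)] Let $\mathcal S$ be infinite. Then $P^n_G=P^n_{G'}$ for all
$n\in\mathcal S$ if and only if, for each $\nu\in\R^{d_Y}$, the variable
$\sum_jp_j\exp(\nu^\top A_j)$ has the same law under $G$ and $G'$. In
particular, $\bar p$ is identified.
\item[(b)] The law $G$ is identified if and only if $\mathcal S$ is infinite
and $\df(A)\leq1$.
\item[(c)] For $2\times2$ tables, the law of the complete table $X$ at size $n$
is a linear function of the laws of the margins at sizes
$\lceil n/2\rceil,\dots,n$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:ident}. We make three comments.

First, the classical $2\times2$ problem is completely identified. This includes
the joint law of the composition and of both transition rates, hence every
contextual effect.

Second, larger tables may be collapsed to candidate $i$ against the rest, and
candidate $j$ against the rest. With infinitely many sizes, the joint law of
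$(p_{ij},r_i,c_j)$ is therefore identified for every cell. What fails by (b) is
the identification of the joint law of all the cells.

Third, the average table of a two-round election needs only two sizes, because
\begin{equation}\label{eq:second}
  \E\big[RC^\top/n^2\big]=\E[rc^\top]+\E[\delta]/n.
\end{equation}

\section{The information in the margins}\label{s:rates}

\subsection{The average table}

Precision depends on how much the stations differ. For $0<\rho\leq2$, let
\[
  \mathcal G(\rho)\coloneqq\big\{G:\ \E\|r-\E r\|^4\leq\rho^2,\
  \E\|c-\E c\|^4\leq\rho^2\big\}.
\]
Thus $\rho$ plays the role of the variance of the vote shares between stations.
It constrains the margins only, and not $\delta$. The class $\mathcal G(2)$
contains every law, and each class contains model 1 of \citet{voldoire}, in
which $G$ is a point mass.

We also allow some stations to be \emph{split}: their voters are allocated
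uniformly at random to two ballot boxes of given positive sizes, and the
margins of both boxes are reported. Let $K_2$ be the number of split stations,
and define
\begin{equation}\label{eq:keff}
  \Keff\coloneqq K_1+K_2,\qquad
  K_1\coloneqq\min_{t\in\R}\bigg\{\frac{t^2}{\rho^2}
  +\sum_{k=1}^K\Big(\frac{1-tn_k}{1+\rho n_k}\Big)^2\bigg\}.
\end{equation}

\begin{thm}\label{thm:mean}
For all $I,J\geq2$, all $K\geq1$, all sizes $n_1,\dots,n_K\geq2$, all choices
of split stations and all $\rho\in(0,2]$,
\[
  \inf_{\hat p}\ \sup_{G\in\mathcal G(\rho)}\E\|\hat p-\bar p\|^2
  \ \asymp\ \min\Big(1,\frac1{\Keff}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:mean}. An ideal exit poll of $m$ independent
voters, each of whom reports both votes, has minimax risk of order $1/m$. The
theorem says that the returns are worth a poll of $\Keff$ voters. Each split
station is worth one respondent. Without split stations, two cases stand out.

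First, if all stations have size $n$, then
\begin{equation}\label{eq:equal}
  1/\Keff=(n\rho)^2+(1+n\rho)^2/K.
\end{equation}
As $\rho\to0$, each station is worth one respondent, however large it is. But a
dispersion $\rho$ of order $1/n$ already leaves an error of constant order,
even with infinitely many stations.

Second, call \emph{spread design} the one with $K/N$ unsplit stations of each
size $N+1,\dots,2N$, where $N\geq2$ divides $K$. Then
$\Keff\asymp K/(1+N\rho)^2$. Heterogeneity costs the square of the usual design
effect, and no longer prevents consistency.

The estimator that attains the bound is explicit. Let $t^\star$ be the
minimiser in \eqref{eq:keff} and $s_k=\rho+1/n_k$. Let $\tilde r$ and
$\tilde c$ be the averages of the $R^k/n_k$ and $C^k/n_k$ with weights
proportional to $1/s_k$. If $K_1\geq K_2$, set
\begin{equation}\label{eq:deltahat}
  \hat\delta=\sum_{k}\lambda_k\Big(\frac{R^k}{n_k}-\tilde r\Big)
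  \Big(\frac{C^k}{n_k}-\tilde c\Big)^{\!\top},\qquad
  \lambda_k=\frac{1/n_k-t^\star}{K_1s_k^2}.
\end{equation}
Otherwise let $\hat\delta$ be the average over the split stations of
\begin{equation}\label{eq:split}
  T=\frac{n'n''}{n}\Big(\frac{R'}{n'}-\frac{R''}{n''}\Big)
  \Big(\frac{C'}{n'}-\frac{C''}{n''}\Big)^{\!\top},
\end{equation}
where primes refer to the two boxes. When $\Keff\geq1$, we take
\begin{equation}\label{eq:phat}
  \hat p=\frac1K\sum_k\frac{R^k(C^k)^\top}{n_k^2}
  +\Big(1-\frac1K\sum_k\frac1{n_k}\Big)\hat\delta.
\end{equation}
The first term is the neighbourhood estimate, and the second corrects its bias.

\subsection{Station-level predictions}

Practitioners also want to predict the table of each station. For $2\times2$
tables, the Bayes rule is $q_n(y)=\E[X_{11}/n\mid Y=y]$. In the spread design,
we measure the error of an estimated rule $\hat q$ at a new station by
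\[
  L_G(\hat q)\coloneqq\frac1N\sum_{n=N+1}^{2N}\sum_y
  P^n_G(y)\,|\hat q_n(y)-q_n(y)|.
\]

\begin{thm}\label{thm:station}
Fix $\omega_0\in(0,1)$. In the spread design, for $N$ larger than a universal
constant,
\[
  \min\Big(1,\frac{N}{\sqrt K}\Big)\ \lesssim\
  \inf_{\hat q}\sup_G\E L_G(\hat q)\ \lesssim\
  \Big(\frac{N^2}K\Big)^{1/5}+\frac1{\sqrt N},
\]
where the supremum is over all $G$ such that $|\omega|\leq\omega_0$ almost
surely, and the constants depend only on $\omega_0$.
\end{thm}

See Appendix~\ref{app:station} for the proof. The exponents in the two bounds
differ, but the threshold is sharp: as $N\to\infty$, the Bayes rule can be
learnt if and only if $K/N^2\to\infty$. This is the same threshold as for the
average table, and no smoothness of $G$ is required.

\subsection{The whole distribution}

Learning $G$ is much harder. Let $W_1$ be the Wasserstein distance of order one.

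\begin{thm}\label{thm:law}
For $2\times2$ tables in the spread design, with $G$ unrestricted,
\[
  \inf_{\hat G}\sup_G\E\,W_1(\hat G,G)\ \asymp\
  \frac{\log(2+N/\log K)}{\min(N,\log K)}.
\]
\end{thm}

The proof is in Appendix~\ref{app:law}. For fixed small $\varepsilon$ and large
$N$, accuracy $\varepsilon$ thus takes $N^{\Theta(1/\varepsilon)}$ stations.

\subsection{General aggregates}

Return to an arbitrary matrix $A$. For a non-constant $u\in\R^{d_X}$, let
$D\geq1$ be the least degree of a polynomial $\phi$ such that $\phi(A_j)=u_j$
for all $j$.

\begin{thm}\label{thm:general}
In the spread design with $N\geq D$, and with constants depending only on $A$
and $u$,
\[
  \inf_{\hat\theta}\sup_G\E\big(\hat\theta-u^\top\bar p\big)^2\ \asymp\
  \min\Big(1,\frac{N^{2D-2}}K\Big).
\]
\end{thm}

This is proved in Appendix~\ref{app:general}. The indicator of a given sequence
of votes over $D$ rounds has degree exactly $D$. Its probability therefore
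requires of the order of $N^2$ stations for two rounds, and $N^4$ for three.

\section{Application to ecological inference}\label{s:application}

\subsection{Orders of magnitude}

Table~\ref{tab:keff} evaluates \eqref{eq:keff} for 60\,000 stations of average
size 750, which is roughly the scale of the data of \citet{voldoire}. The
designs and the value of $\rho$ are hypothetical, and Theorem~\ref{thm:mean}
holds up to constants, so the entries are only orders of magnitude.

\begin{table}[h]
\centering
\begin{tabular}{llr}
\toprule
Sizes & Dispersion & $\Keff$\\
\midrule
any & $\rho\to0$ & 60\,000\\
all equal to 750 & $\rho=0.01$ & 0.02\\
evenly spread from 500 to 1000 & $\rho=0.01$ & 35\\
evenly spread from 100 to 1400 & $\rho=0.01$ & 770\\
all equal to 750, all split & $\rho=0.01$ & 60\,000\\
\bottomrule
\end{tabular}
\caption{Size of the exit poll equivalent to the returns of 45 million voters.}
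\label{tab:keff}
\end{table}

Small stations are especially valuable, which is a reason not to merge them
when preparing the data. Models with common transition rates can give intervals
much narrower than $\Keff^{-1/2}$. By Theorem~\ref{thm:mean}, such precision
cannot hold uniformly once that restriction is dropped.

\subsection{Exact Bayesian inference}

Suppose that the sizes are drawn independently from a law with finite support
$\mathcal S$, and give $G$ a prior with full weak support, such as a Dirichlet
process with uniform base measure. The pairs $(n_k,Y^k)$ are i.i.d.\ on a
finite set, with a law that depends continuously on $G$. The exact posterior of
that law is therefore consistent \citep{schwartz}.

By \eqref{eq:second}, the posterior of the average two-round table is then
consistent as soon as $\mathcal S$ contains two sizes. For $2\times2$ tables,
the same holds for $q_n$ if $n-1,n\in\mathcal S$, and for the law of the
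complete table under the condition of Theorem~\ref{thm:ident}(c). These
conclusions hold whatever the contextual effects, which gives a new reason to
prefer counts to frequencies.

\subsection{When sizes are related to behaviour}\label{sub:endogenous}

The independence of $p^k$ and $n_k$ may be assumed within strata, but it
remains a strong assumption. By \eqref{eq:second}, a drift of $\E[rc^\top]$ of
the form $\beta/n$ is mistaken for an association $\beta$. Some such assumption
is unavoidable with unsplit stations. Indeed, applying Lemma~\ref{lem:twin}
below separately at each size gives two models whose margins have identical
laws and whose average tables differ by a constant.

Split stations need no such assumption. The covariance formula for sampling
without replacement shows that the statistic \eqref{eq:split} satisfies
\[
  \E\big[RC^\top/n+(n-1)T\mid X\big]=X
\]
for any fixed table $X$, the only randomness being the allocation to boxes. In
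some countries, voters are assigned to boxes by surname, and this has been
treated as random for the purpose of detecting fraud \citep{cantu}.

\section{Future work}

The exact exponent in Theorem~\ref{thm:station} remains open, and so does the
case where $|\omega|$ approaches one. It would also be useful to find the
sharp constant in Theorem~\ref{thm:mean}, and to learn whether a nonparametric
posterior attains the rate without knowledge of $\rho$. On the computational
side, drawing $p$ from $G$ and then applying saddlepoint Monte Carlo gives an
unbiased estimator of the likelihood of \eqref{eq:model}. Controlling its
variance would allow these models to be fitted at a national scale.

\begin{thebibliography}{99}
\bibitem[Aitken and Gonin(1935)]{aitken} Aitken, A.~C. and Gonin, H.~T. (1935).
On fourfold sampling with and without replacement. \emph{Proc. Roy. Soc. Edinburgh}, 55.
\bibitem[Beran and Hall(1992)]{beran} Beran, R. and Hall, P. (1992). Estimating
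coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 20.
\bibitem[Cant\'u(2014)]{cantu} Cant\'u, F. (2014). Identifying irregularities in
Mexican local elections. \emph{Amer. J. Polit. Sci.}, 58.
\bibitem[Cross and Manski(2002)]{cross} Cross, P.~J. and Manski, C.~F. (2002).
Regressions, short and long. \emph{Econometrica}, 70.
\bibitem[Diaconis et~al.(2008)]{diaconis} Diaconis, P., Khare, K., and
Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal
polynomials. \emph{Statist. Sci.}, 23.
\bibitem[Duncan and Davis(1953)]{duncan} Duncan, O.~D. and Davis, B. (1953). An
alternative to ecological correlation. \emph{Amer. Sociol. Rev.}, 18.
\bibitem[Elzayn et~al.(2025)]{elzayn} Elzayn, H. et~al. (2025). Monotone
ecological inference. arXiv:2504.14752.
\bibitem[Forcina(2025)]{forcina} Forcina, A. (2025). The marginal likelihood of
two-way tables and ecological inference. arXiv:2502.20177.
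\bibitem[Freedman et~al.(1991)]{freedman} Freedman, D.~A., Klein, S.~P., Sacks,
J., Smyth, C.~A., and Everett, C.~G. (1991). Ecological regression and voting
rights. \emph{Evaluation Review}, 15.
\bibitem[Goodman(1953)]{goodman} Goodman, L.~A. (1953). Ecological regressions
and behavior of individuals. \emph{Amer. Sociol. Rev.}, 18.
\bibitem[Graham(2008)]{graham} Graham, B.~S. (2008). Identifying social
interactions through conditional variance restrictions. \emph{Econometrica}, 76.
\bibitem[Imai et~al.(2008)]{imai} Imai, K., Lu, Y., and Strauss, A. (2008).
Bayesian and likelihood inference for $2\times2$ ecological tables: an
incomplete-data approach. \emph{Political Analysis}, 16.
\bibitem[King(1997)]{king} King, G. (1997). \emph{A Solution to the Ecological
Inference Problem}. Princeton University Press.
\bibitem[Kuriwaki and McCartan(2026)]{kuriwaki} Kuriwaki, S. and McCartan, C.
(2026). The role of confounders and linearity in ecological inference: a
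reassessment. arXiv:2601.07668.
\bibitem[Plackett(1977)]{plackett} Plackett, R.~L. (1977). The marginal totals
of a $2\times2$ table. \emph{Biometrika}, 64.
\bibitem[Robbins(1956)]{robbins} Robbins, H. (1956). An empirical Bayes approach
to statistics. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1.
\bibitem[Schwartz(1965)]{schwartz} Schwartz, L. (1965). On Bayes procedures.
\emph{Z. Wahrsch. Verw. Gebiete}, 4.
\bibitem[Steel et~al.(2004)]{steelbeh} Steel, D.~G., Beh, E.~J., and Chambers,
R.~L. (2004). The information in aggregate data. In \emph{Ecological Inference:
New Methodological Strategies}. Cambridge University Press.
\bibitem[Steel and Holt(1996)]{steelholt} Steel, D.~G. and Holt, D. (1996).
Analysing and adjusting aggregation effects: the ecological fallacy revisited.
\emph{Internat. Statist. Rev.}, 64.
\bibitem[Tian et~al.(2017)]{tian} Tian, K., Kong, W., and Valiant, G. (2017).
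Learning populations of parameters. In \emph{NeurIPS}.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to
Nonparametric Estimation}. Springer.
\bibitem[Vinayak et~al.(2019)]{vinayak} Vinayak, R.~K., Kong, W., Valiant, G.,
and Kakade, S. (2019). Maximum likelihood estimation for learning populations of
parameters. In \emph{ICML}.
\bibitem[Voldoire et~al.(2024)]{voldoire} Voldoire, T., Chopin, N., Rateau, G.,
and Ryder, R.~J. (2024). Saddlepoint Monte Carlo and its application to exact
ecological inference. arXiv:2410.18243.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\subsection{Part (a)}
Let $w(\nu)$ be the vector with entries $\exp(\nu^\top A_j)$. At size $n$,
\begin{equation}\label{eq:mgf}
  \E\exp(\nu^\top Y)=\E\big[\{w(\nu)^\top p\}^n\big].
\end{equation}
Differentiating at $\nu=0$ shows that each moment of $Y$ of order $\ell$ is a
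polynomial in $n\geq0$, of degree at most $\ell$. If $P^n_G=P^n_{G'}$ for
infinitely many $n$, these polynomials agree. Since $Y$ is bounded at each
size, $P^n_G=P^n_{G'}$ for all $n$. By \eqref{eq:mgf}, this last property holds
if and only if each bounded variable $w(\nu)^\top p$ has the same moments,
hence the same law, under $G$ and $G'$. Finally $\bar p_j=P^1_G(A_j)$.

\subsection{Part (b), sufficiency}
By (a), and because $\mathbf 1^\top p=1$, the Laplace transform
$\E\exp(w^\top p)$ is identified on the set
\[
  \mathcal V=\{\lambda w(\nu)+\mu\mathbf 1:\lambda>0,\ \mu\in\R,\ \nu\in\R^{d_Y}\}.
\]
The transform is entire, so it suffices to show that $\mathcal V$ has an
interior point. If $\df(A)=0$, the vectors $\lambda w(\nu)$ fill the positive
orthant.

If $\df(A)=1$, let $v$ span the space that defines $\df(A)$. The vectors
$\lambda w(\nu)$ fill the hypersurface $\{w>0:\sum_jv_j\log w_j=0\}$. At
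$w(\nu)$, the inner product of its normal $(v_j/w_j)_j$ with $\mathbf 1$ is
$\sum_jv_j\exp(-\nu^\top A_j)$. This is non-zero for some $\nu$, as the $A_j$
are distinct. There $\mathbf 1$ is transversal to the hypersurface, and the
inverse function theorem gives an interior point.

\subsection{Part (b), necessity}
If $\mathcal S$ is finite, the data determine only finitely many linear
functionals of $G$, so $G$ is not identified.

Suppose that $\df(A)\geq2$. The integer vectors $(1,A_j)$ generate a lattice of
rank at most $d_X-2$. The entries of $w=\lambda w(\nu)$ are therefore Laurent
monomials in at most $d_X-2$ variables. Hence the $d_X-1$ differences
$w_j-w_{d_X}$ are algebraically dependent: some non-zero polynomial $Q$
vanishes at them for all $\nu$ and $\lambda>0$, and so for all real $\lambda$.

Use $p_1,\dots,p_{d_X-1}$ as coordinates, and let $\zeta\neq0$ be smooth with
compact support inside the simplex. Integration by parts gives, for every $w$,
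\[
  \int e^{w^\top p}\,Q(-\nabla)\zeta\,\mathrm dp
  =Q\big((w_j-w_{d_X})_j\big)\int e^{w^\top p}\zeta\,\mathrm dp.
\]
Thus $Q(-\nabla)\zeta$ is not the zero function. Taking $w=\lambda w(\nu)$ and
expanding in $\lambda$ shows that it is orthogonal to $\{w(\nu)^\top p\}^n$ for
all $n\geq0$ and all $\nu$. Adding a small multiple of it to the uniform
density yields a different law, with the same $P^n_G$ for all $n$.

\subsection{Part (c)}
The product $\binom Ra\binom Cb$ counts the pairs formed by a set of $a$ voters
of the first row and a set of $b$ voters of the first column. Sorting them by
the size $j$ of their intersection gives
\begin{equation}\label{eq:factorial}
  F_{ab}(n)\coloneqq\E\bigg[\binom Ra\binom Cb\bigg]
  =\sum_{j=0}^{\min(a,b)}\frac{(n)_{a+b-j}}{j!\,(a-j)!\,(b-j)!}\,
  \E\big[p_{11}^jr^{a-j}c^{b-j}\big].
\end{equation}
Fix $a,b\leq n$, and put $\ell_0=\max(a,b)$ and $d=\min(n,a+b)-\ell_0$. Then
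$d\leq\min(n-\ell_0,\ell_0)\leq n/2$. For integers $\ell_0\leq m\leq n$, the
terms of $F_{ab}(m)$ with $a+b-j>n$ vanish. So $F_{ab}(m)/(m)_{\ell_0}$ is a
linear combination of the polynomials $(m-\ell_0)_i$, $0\leq i\leq d$.

Its coefficients are linear in its values at $m=n-d,\dots,n$, and these sizes
are at least $\max(\ell_0,\lceil n/2\rceil)$. As $a$ and $b$ vary, we obtain
all moments of $(p_{11},r,c)$ of degree at most $n$. The probability of any
table of size $n$ is a linear combination of these moments. \qed

\section{Imitating association by heterogeneity}\label{app:twin}

Tables are $2\times2$ in this appendix.

\subsection{Two orthogonal expansions}
Let $b_{n,r}$ be the binomial mass function. Given $p$,
\begin{equation}\label{eq:pgf}
  \E\big[(1+x)^R(1+z)^C\big]=\{(1+rx)(1+cz)+\delta xz\}^n.
\end{equation}
Expanding in $\delta$, and using $\partial_r^j(1+rx)^n=(n)_jx^j(1+rx)^{n-j}$,
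we get
\begin{equation}\label{eq:aitken}
  P^n_p=\sum_{j=0}^n\frac{\delta^j}{j!\,(n)_j}\,
  \partial_r^jb_{n,r}\otimes\partial_c^jb_{n,c}.
\end{equation}
The identity $\sum b_{n,r+x}b_{n,r+z}/b_{n,r}=[1+xz/\{r(1-r)\}]^n$ shows that
the functions $\partial_r^jb_{n,r}/b_{n,r}$ are orthogonal under $b_{n,r}$,
with squared norms $j!(n)_j/\{r(1-r)\}^j$. After division by
$b_{n,r}\otimes b_{n,c}$, the terms of \eqref{eq:aitken} are thus orthogonal in
$L^2(b_{n,r}\otimes b_{n,c})$, and the $j$-th has norm $|\omega|^j$. In
particular, for $|\omega|<1$,
\begin{equation}\label{eq:onebox}
  1+\chi^2\big(P^n_p\,\|\,b_{n,r}\otimes b_{n,c}\big)\leq(1-\omega^2)^{-1}.
\end{equation}

Now let $g$ be the $\mathrm{Beta}(\alpha,\alpha)$ density, with $\alpha\geq1$,
and let $v(r)=r(1-r)$. By Rodrigues' formula, $Q_j=(-1)^j\partial^j(v^jg)/g$ is
a Jacobi polynomial of degree $j$, with leading coefficient
$(2\alpha+2j-2)_j$. For any polynomial $\phi$, integration by parts gives
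\begin{equation}\label{eq:rodrigues}
  \int\phi\,Q_j\,g=\int(\partial^j\phi)\,v^jg.
\end{equation}
So the $Q_j$ are orthogonal under $g$, and since $v\leq1/4$,
\begin{equation}\label{eq:hj}
  h_j\coloneqq\frac1{j!}\int Q_j^2g=(2\alpha+2j-2)_j\int v^jg
  \leq\Big(\frac{\alpha+j}2\Big)^j.
\end{equation}
For $\alpha=1$, the exact value is $h_j=j!/(2j+1)$.

Let $r\sim g$, $R\mid r\sim b_{n,r}$ and $H_j(R)=\E[Q_j(r)\mid R]$. Write
$[x]_j=x(x+1)\cdots(x+j-1)$. We have
$\E[r^j\mid R]=[R+\alpha]_j/[n+2\alpha]_j$ and $\E[(R)_j\mid r]=(n)_jr^j$. The
self-adjoint operator $\phi\mapsto\E[\E[\phi(r)\mid R]\mid r]$ therefore
preserves polynomials of degree at most $j$, and multiplies their coefficient
of order $j$ by $(n)_j/[n+2\alpha]_j$. The $Q_j$ are thus its eigenfunctions.
It follows that the $H_j$ are orthogonal, with
\begin{equation}\label{eq:hahn}
  \E[H_j^2]=j!\,h_j\,(n)_j/[n+2\alpha]_j.
\end{equation}

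For $|\xi|\leq1$, let $\Gamma_\xi$ be the law of the table in which $r$ and $c$
are independent with density $g$, and $\delta=\xi v(r)v(c)$. All four cells are
non-negative. By \eqref{eq:aitken} and \eqref{eq:rodrigues},
\begin{equation}\label{eq:lancaster}
  \frac{P^n_{\Gamma_\xi}}{P^n_{\Gamma_0}}
  =\sum_{j=0}^n\frac{\xi^j}{j!\,(n)_j}\,H_j\otimes H_j.
\end{equation}
By \eqref{eq:hahn}, the $j$-th term has norm $|\xi|^jh_j/[n+2\alpha]_j$ in
$L^2(P^n_{\Gamma_0})$.

\subsection{Two laws that agree at one size}

\begin{lem}\label{lem:twin}
Let $\alpha\geq1$, let $m\geq2$ be an integer, and let $\xi>0$ satisfy
$\xi(1+\alpha/m)\leq1/e$. There are laws $G_0$ and $G_1$ such that:
\begin{enumerate}
\item[(i)] under both, $|\omega|\leq\xi$ almost surely, and
$\E(r-\frac12)^4+\E(c-\frac12)^4\lesssim\alpha^{-2}$;
\item[(ii)] $\E_{G_1}[p_{11}]-\E_{G_0}[p_{11}]\geq\xi/216$;
\item[(iii)] for every $n$,
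\[
  \chi^2\big(P^n_{G_1}\,\|\,P^n_{G_0}\big)\lesssim
  \xi^2\Big(\frac\alpha{n+2\alpha}\Big)^2\Big(1-\frac nm\Big)^2.
\]
For a split station, the same bound holds with $\xi^2$ added.
\end{enumerate}
\end{lem}

\begin{proof}
Define the signed measure $\Lambda=f\,\Gamma_0$, of total mass one, where
\[
  f(r,c)=\sum_{j=0}^m\frac{\xi^j}{j!\,(m)_j}Q_j(r)Q_j(c).
\]
For $j\leq m$ we have $(m)_j\geq(m/e)^j$. So \eqref{eq:hj} gives
\[
  \|f-1\|_{L^2(\Gamma_0)}\leq\sum_{j=1}^m\frac{\xi^jh_j}{(m)_j}
  \leq\sum_{j\geq1}\Big\{\frac{e\xi(\alpha+m)}{2m}\Big\}^j\leq1.
\]
Let $Z=2+\int f^-\mathrm d\Gamma_0\in[2,3]$, and set
\[
  G_0=\frac{(1+f^+)\Gamma_0}Z,\qquad
  G_1=\frac{\Gamma_\xi+(1+f^-)\Gamma_0}Z.
\]
These are probability laws, $G_0\geq\Gamma_0/3$, and
$G_1-G_0=(\Gamma_\xi-\Lambda)/Z$.

(i) The bound on $\omega$ is clear. Under both laws, the density of $(r,c)$
relative to $g\otimes g$ has $L^2$ norm at most 2. Conclude by the
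Cauchy--Schwarz inequality and
$\int(2r-1)^8g=105/\prod_{i=1}^4(2\alpha+2i-1)$.

(ii) Put $\bar v=\int vg=\alpha/(4\alpha+2)\geq1/6$. The integral of $p_{11}$
is $1/4+\xi\bar v^2$ under $\Gamma_\xi$. By \eqref{eq:rodrigues}, it is
$1/4+\xi\bar v^2/m$ under $\Lambda$. The difference is at least $\xi/72$, and
$Z\leq3$.

(iii) The ratio $P^n_\Lambda/P^n_{\Gamma_0}$ is given by \eqref{eq:lancaster}
with $1/(n)_j$ replaced by $1/(m)_j$ for $j\leq m$, and by zero for $j>m$. Let
$\Delta$ be the norm of $(P^n_{\Gamma_\xi}-P^n_\Lambda)/P^n_{\Gamma_0}$ in
$L^2(P^n_{\Gamma_0})$. The divergence in (iii) is at most
$3\Delta^2/Z^2\leq\Delta^2$, and
\[
  \Delta\leq\sum_{j=1}^n\theta_j^{\,j}\,\epsilon_j,\qquad
  \theta_j=\frac{\xi(\alpha+j)}{2(n+2\alpha)},
\]
where $\epsilon_j=|1-(n)_j/(m)_j|$ for $j\leq m$, and $\epsilon_j=1$ for $j>m$.

Put $\mu_j=\max(1,n/m)$ for $j\leq m$, and $\mu_j=1$ for $j>m$. We claim that
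\[
  \epsilon_j\leq je^j\,|1-n/m|\,\mu_j^{\,j-1},\qquad 1\leq j\leq n.
\]
For $j\leq m$, this follows from $|(n)_j-(m)_j|\leq j|n-m|\max(n,m)^{j-1}$ and
$(m)_j\geq(m/e)^j$. For $m<j\leq n$, it follows from $j|n-m|/m\geq1$.

Next, $\theta_j\leq\xi/2$ for $j\leq n$, and $\theta_jn/m\leq\xi(1+\alpha/m)/2$
for $j\leq m$. Hence $\theta_j\mu_j\leq1/(2e)$. Also
$\theta_j\leq j\xi\alpha/(n+2\alpha)$. Therefore
\[
  \Delta\leq\frac{\xi\alpha}{n+2\alpha}\Big|1-\frac nm\Big|
  \sum_{j\geq1}\frac{j^2e^j}{(2e)^{j-1}}
  =12e\,\frac{\xi\alpha}{n+2\alpha}\Big|1-\frac nm\Big|.
\]

For a split station, write $\tilde P$ for the law of the margins of both boxes.
By \eqref{eq:onebox} and the joint convexity of $\chi^2$, both
$\chi^2(\tilde P_{\Gamma_\xi}\|\tilde P_{\Gamma_0})$ and
$\chi^2(P^n_{\Gamma_\xi}\|P^n_{\Gamma_0})$ are at most
$(1-\xi^2)^{-2}-1\lesssim\xi^2$. On tables with $\delta=0$ the totals $(R,C)$
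are sufficient, so
$\tilde P_\Lambda/\tilde P_{\Gamma_0}=P^n_\Lambda/P^n_{\Gamma_0}$. By the
triangle inequality, the analogue of $\Delta$ for $\tilde P$ is at most
$\Delta+O(\xi)$.
\end{proof}

All our lower bounds use Le Cam's two-point argument
\citep[Chap.~2]{tsybakov}, in the following form. Suppose that the laws of the
data under $G_0$ and $G_1$ are within $1/2$ in total variation, and that the
two losses of any decision add up to at least $\eta$. Then the minimax risk is
at least $\eta/4$. By Pinsker's inequality, the first condition holds if the
$\chi^2$ divergences of the stations add up to at most $1/2$.

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

The function minimised in \eqref{eq:keff} is
$\Phi(t)=t^2/\rho^2+\sum_k(1/n_k-t)^2/s_k^2$. Its minimiser $t^\star$ is a
weighted mean of $0$ and of the $1/n_k$, so $0<t^\star<1/2$. Also
$0<K_1\leq\Phi(0)\leq K$.

\subsection{Lower bound}
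It is enough to consider tables supported on two rows and two columns. Let
$1/m$ be a point of $\{1/2,1/3,\dots\}$ closest to $t^\star$. Then
$|1/m-t^\star|\leq|1/n-t^\star|$ for every $n\geq2$, and in the limit
$|1/m-t^\star|\leq t^\star$. Comparing term by term gives
$\Phi(1/m)\leq4K_1$.

Take $\alpha=B/\rho$ and $\xi=\kappa\min(1,\Keff^{-1/2})$, where $B\geq2$ is a
large universal constant and $\kappa$ is then chosen small. Since
$1/(\rho m)\leq\Phi(1/m)^{1/2}\leq2\Keff^{1/2}$, we have
$\xi(1+\alpha/m)\leq\kappa(1+2B)$, and Lemma~\ref{lem:twin} applies.

By (i), both laws belong to $\mathcal G(\rho)$ if $B$ is large enough. Since
$\alpha/(n+2\alpha)\leq B/(1+\rho n)$, part (iii) bounds the sum of the
divergences by a constant times
$\xi^2\{\Phi(1/m)+K_2\}\leq4\kappa^2$. By (ii) and the two-point argument, the
minimax risk is $\gtrsim\xi^2$.

\subsection{Upper bound}
If $\Keff<1$, any fixed table has loss at most 2. Assume that $\Keff\geq1$.
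Write $\|U\|_4=(\E\|U\|^4)^{1/4}$. For independent centred vectors, expanding
the fourth power gives
\begin{equation}\label{eq:four}
  \Big\|\sum_iU_i\Big\|_4^2\leq\sqrt3\sum_i\|U_i\|_4^2.
\end{equation}

By \eqref{eq:second}, replacing $\hat\delta$ with $\E\delta$ in \eqref{eq:phat}
gives an unbiased estimator of $\bar p$, with mean squared error at most
$1/K\leq2/\Keff$. It remains to prove that
$\E\|\hat\delta-\E\delta\|^2\lesssim1/\max(K_1,K_2)$.

Given $p$, the two boxes of a split station are independent multinomials. So
$\E[T\mid p]=\delta$, and $\E\|T\|^2\lesssim1$ by \eqref{eq:four} and the
Cauchy--Schwarz inequality. This settles the case $K_2>K_1$.

In the other case, the equation $\Phi'(t^\star)=0$ yields
\begin{equation}\label{eq:weights}
  \sum_k\lambda_k=\frac{t^\star}{\rho^2K_1},\qquad
  \sum_k\frac{\lambda_k}{n_k}=1,\qquad
  \sum_k\lambda_k^2s_k^2+\rho^2\Big(\sum_k\lambda_k\Big)^2=\frac1{K_1}.
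\end{equation}
Let $x_k=R^k/n_k-\E r$ and $z_k=C^k/n_k-\E c$. Applying \eqref{eq:four} given
$p^k$ shows that $\|x_k\|_4^2+\|z_k\|_4^2\lesssim s_k$. Moreover
$\E[x_kz_k^\top]=\gamma+\E\delta/n_k$, where $\gamma=\mathrm{Cov}(r,c)$
satisfies $\|\gamma\|\leq\rho$. Thus $\sum_k\lambda_kx_kz_k^\top$ estimates
$\E\delta$ with bias $\gamma\sum_k\lambda_k$ and variance
$\lesssim\sum_k\lambda_k^2s_k^2$. By \eqref{eq:weights}, its mean squared error
is $\lesssim1/K_1$.

Finally, let $\tilde x=\tilde r-\E r$, $\tilde z=\tilde c-\E c$ and
$W=\sum_k1/s_k$. Then
\[
  \hat\delta-\sum_k\lambda_kx_kz_k^\top
  =-\Big(\sum_k\lambda_kx_k\Big)\tilde z^\top
   -\tilde x\Big(\sum_k\lambda_kz_k\Big)^{\!\top}
   +\Big(\sum_k\lambda_k\Big)\tilde x\tilde z^\top.
\]
By \eqref{eq:four}, $\|\tilde x\|_4^2+\|\tilde z\|_4^2\lesssim1/W$. The mean
square of the right-hand side is therefore at most a constant times
\[
  \frac1W\sum_k\lambda_k^2s_k+\frac1{W^2}\Big(\sum_k\lambda_k\Big)^2
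  \leq2\sum_k\lambda_k^2s_k^2\leq\frac2{K_1}.
\]
Here we used $1/W\leq s_k$ for the first term, and the Cauchy--Schwarz
inequality with $\sum_ks_k^{-2}\leq W^2$ for the second. \qed

\section{Proof of Theorem~\ref{thm:station}}\label{app:station}

Constants may depend on $\omega_0$, and $\|\cdot\|_1$ is the sum of absolute
values over $y$.

\subsection{Lower bound}
Apply Lemma~\ref{lem:twin} with $\alpha=1$, $m=N$ and
$\xi=\kappa\min(1,N/\sqrt K)$, for a small $\kappa\leq\omega_0$. Each station
has divergence $\lesssim\xi^2/N^2$. So the divergences add up to at most $1/2$,
and $\|P^n_{G_1}-P^n_{G_0}\|_1\lesssim\xi/N$.

Let $q^0$ and $q^1$ be the two Bayes rules, which take values in $[0,1]$. Since
$\sum_yP^n_{G_i}q^i_n=\E_{G_i}[p_{11}]$, part (ii) gives
\[
  \sum_y\min(P^n_{G_0},P^n_{G_1})\,|q^1_n-q^0_n|\geq\xi/216-O(\xi/N).
\]
For large $N$, every rule thus has $L_{G_0}+L_{G_1}\gtrsim\xi$, and the
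two-point argument applies.

\subsection{Partially overlapping samples}
Take two sets of $m$ voters that have $\ell$ voters in common. Let
$P_p^{m,\ell}$ be the joint law of the first-row count in the first set and the
first-column count in the second. Its generating function is
\eqref{eq:pgf} at size $\ell$, times $\{(1+rx)(1+cz)\}^{m-\ell}$. So it has the
expansion \eqref{eq:aitken} at size $m$, with the $j$-th term multiplied by
$\binom\ell j/\binom mj$. By a union bound, this factor lies between
$1-j(m-\ell)/m$ and 1. Hence
\begin{equation}\label{eq:overlap}
  \|P_p^{m,\ell}-P^m_p\|_1\leq\frac{m-\ell}m\sum_{j\geq1}j\omega_0^j
  \lesssim\frac{m-\ell}m.
\end{equation}

For $y\in\{0,\dots,m\}^2$, let $u_\ell(y)$ be the probability under
$P_p^{m+1,\ell}$ that both counts strictly exceed the coordinates of $y$. Then
\begin{equation}\label{eq:step}
  u_{\ell+1}(y)-u_\ell(y)=\delta\,P_p^{m,\ell}(y),\qquad0\leq\ell\leq m.
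\end{equation}
Indeed, one obtains $P_p^{m+1,\ell+1}$ and $P_p^{m+1,\ell}$ from
$P_p^{m,\ell}$ by adding, respectively, one common voter or two distinct
voters. The laws of the two increments differ by $\delta$ at $(0,0)$ and
$(1,1)$, and by $-\delta$ at $(0,1)$ and $(1,0)$. The corresponding mixed
difference of the indicator of the quadrant is the indicator of $y$.

\subsection{Upper bound}
Let $H=\lceil N(N^2/K)^{1/5}\rceil$. We may assume that $H\leq N/2$, since the
bound is otherwise trivial. Fix a size $m$ with $N<m\leq2N-2H$. We estimate
$P=P^m_G$ and $M=\E[\delta P^m_p]$.

From a station of size $n>m$, draw $m+1$ first-round ballots without
replacement, and independently $m+1$ second-round ballots. This requires only
the margins. The overlap $L$ of the two sets of voters is independent of the
votes, has mean $(m+1)^2/n$, and satisfies $m+1-L<n-m$. Let $U_n(y)=\E[u_L(y)]$
be the probability that both counts exceed $y$. Summing \eqref{eq:step} from
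$\ell=L$ to $m$, and using \eqref{eq:overlap}, we find
\[
  \Big\|U_n-\E[u_{m+1}]+\Big\{m+1-\frac{(m+1)^2}n\Big\}M\Big\|_1
  \lesssim\frac{(n-m)^2}N.
\]
Consequently,
\[
  \Big\|\frac1H\sum_{n=m+1}^{m+H}(U_n-U_{n+H})-\beta M\Big\|_1\lesssim\frac{H^2}N,
  \qquad\beta=\sum_{n=m+1}^{m+H}\frac{(m+1)^2}{n(n+H)}\geq\frac H4.
\]
Replace each $U_n$ by its empirical version and divide by $\beta$, to define
$\hat M$. Before this division, each of the $(m+1)^2$ coordinates has standard
deviation at most $(KH/N)^{-1/2}$. So
\[
  \E\|\hat M-M\|_1\lesssim\eta\coloneqq
  \frac HN+\Big(\frac NH\Big)^{3/2}\frac N{\sqrt K}.
\]

Let $\hat P$ be the empirical law of the counts obtained by drawing, in the
same way, $m$ ballots per round from the stations of sizes $m+1,\dots,m+H$. Its
bias is $\lesssim H/N$ by \eqref{eq:overlap}, and its expected fluctuation is
at most $(m+1)(KH/N)^{-1/2}$. Hence $\E\|\hat P-P\|_1\lesssim\eta$.

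Let $d=M/P=\E[\delta\mid Y]$, and let $\hat d$ be $\hat M/\hat P$ truncated to
$[-1,1]$, with ratios set to zero where their denominator vanishes. Pointwise,
\[
  P|\hat d-d|\leq\hat P|\hat d-d|+2|\hat P-P|\leq|\hat M-M|+3|\hat P-P|.
\]
Set $\hat q_m(a,b)=ab/m^2+\hat d(a,b)$. Since
$\E|X_{11}/m-RC/m^2-\delta|\lesssim m^{-1/2}$, the expected error at size $m$
is $\lesssim\eta+N^{-1/2}$. For the $2H$ largest sizes we use $ab/m^2$, which
adds at most $2H/N$ to the loss. The result follows from
$\eta\lesssim(N^2/K)^{1/5}+1/N$. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Let $\psi$ be the claimed rate, and $x=N/\log K$. As $K\geq N$, we have
$\psi\lesssim1$. Here $B$ denotes a large universal constant, which may change
from line to line.

\subsection{Upper bound}
Let $m\geq1$ satisfy $2m+1\leq N$, and let $a,b\leq m$. The polynomial $F_{ab}$
of \eqref{eq:factorial} has degree at most $2m$. Put
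$h=\lfloor N/(2m+1)\rfloor$. At each of the sizes $N+h,\dots,N+(2m+1)h$, an
empirical mean estimates $F_{ab}$ with standard deviation at most
$(2eN/m)^{2m}(N/K)^{1/2}$.

We extrapolate to $n=0,\dots,m$ by Lagrange's formula. At each of these points,
the absolute values of the coefficients add up to at most
$(4N/h)^{2m}/(2m)!\leq B^m$. For $\ell=a+b-j\leq m$, the $\ell$-th forward
difference of $F_{ab}$ at zero is $\E[p_{11}^jr^{a-j}c^{b-j}]$ times a positive
integer. Since $N\leq(BN/m)^m$, we obtain estimates of all the moments of
$(p_{11},r,c)$ of degree at most $m$, with expected maximal error at most
$(BN/m)^{3m}K^{-1/2}$.

Let $\hat G$ be a law whose moments are closest to these estimates in the
maximum norm. Its moments differ from those of $G$ by at most twice the error.
By Jackson's theorem, a 1-Lipschitz function on $[0,1]^3$ that vanishes at the
origin is uniformly within $B/m$ of a polynomial of total degree at most $m$.
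This polynomial is bounded on the cube, so the absolute values of its
coefficients add up to at most $B^m$. By Kantorovich duality,
\[
  \E W_1(\hat G,G)\leq\frac Bm\Big\{1+(BN/m)^{3m}K^{-1/2}\Big\}.
\]

Take $m=\lfloor\kappa/\psi\rfloor$ with $\kappa$ small. If $m=0$, the bound of
the theorem is trivial. Otherwise $2m+1\leq N$, as $1/\psi\leq N/\log2$. The
function $m\mapsto m\log(BN/m)$ increases on $(0,N]$, and $N\psi\leq(2+x)^2$.
So, for $\kappa$ small enough,
\[
  3m\log\frac{BN}m\leq\frac{3\kappa}\psi\Big\{\log\frac B\kappa+2\log(2+x)\Big\}
  \leq\frac12\log K.
\]
Hence $\E W_1(\hat G,G)\lesssim1/m\lesssim\psi$.

\subsection{Lower bound}
For $m\geq1$ and $i\in\{0,1\}$, let $\pi_i$ be the law of
$\frac12\cos\{(2l+i)\pi/(m+1)\}$, with $l$ uniform on $\{0,\dots,m\}$. These
two laws have the same moments up to order $m$, because both grids integrate
exactly the trigonometric polynomials of degree $m$. Their supports interlace,
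with gaps $\gtrsim1/m$ away from the endpoints. So a fixed fraction of the mass
of $\pi_1$ lies at distance $\gtrsim1/m$ from the support of $\pi_0$.

Take $\alpha=1$ and $G_i=\int\Gamma_\xi\,\pi_i(\mathrm d\xi)$. The map
$p\mapsto\xi=\delta/\{v(r)v(c)\}$ is Lipschitz on $\{1/8\leq r,c\leq7/8\}$, and
the event $\{1/4\leq r,c\leq3/4\}$ has probability $1/4$, independently of
$\xi$. A fixed fraction of the mass of $G_1$ thus lies at distance
$\gtrsim1/m$ from the support of $G_0$. Hence $W_1(G_0,G_1)\gtrsim1/m$.

In \eqref{eq:lancaster}, the terms with $j\leq m$ cancel between $G_0$ and
$G_1$. If $m\geq2N$, the data therefore have the same law. In general, as
$h_j\leq j!$, we have for $n>N$
\[
  \|P^n_{G_1}-P^n_{G_0}\|_1\leq\sum_{j>m}2^{1-j}\binom{n+j}j^{-1}
  \leq\Big(1+\frac Nm\Big)^{-m}.
\]
So the two-point argument applies if $m\geq2N$, or if
$m\log(1+N/m)\geq\log K$.

Take $m=\lceil m_0\rceil$ with $m_0=B/\psi$. If $x\leq1$, then $m_0\geq2N$ for
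large $B$. If $x>1$ and $m_0<2N$, then $N/m_0\geq\max(1/2,x/B)$, and so
\[
  m\log\Big(1+\frac Nm\Big)\geq m_0\log\Big(1+\frac N{m_0}\Big)
  \gtrsim\frac{m_0\log(2+x)}{\log(2+B)}=\frac{B\log K}{\log(2+B)},
\]
with a constant that does not depend on $B$. This exceeds $\log K$ for large
$B$. In all cases the minimax risk is $\gtrsim1/m\gtrsim\psi$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Constants may depend on $A$ and $u$.

\subsection{Upper bound}
By \eqref{eq:mgf}, the mean of $\{\phi(Y)-\phi(0)\}/n$ at size $n$ is a
polynomial in $n$ of degree at most $D-1$. Its value at $n=1$ is
$u^\top\bar p-\phi(0)$, and the statistic is $O(N^{D-1})$ in the spread design.

Let $h=\lfloor N/D\rfloor$. For each $i=1,\dots,h$, extrapolate to $n=1$ the
empirical means at the sizes $N+i+lh$, $0\leq l<D$. The Lagrange coefficients
are bounded. This gives $h$ independent unbiased estimators, each with variance
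$\lesssim N^{2D-1}/K$. Their average has variance $\lesssim N^{2D-2}/K$. A
constant estimator gives the other term of the minimum.

\subsection{Lower bound}
After a translation of the columns, we may assume that $A_{d_X}=0$. By the
minimality of $D$, there is a vector $v$ such that $u^\top v=1$ and
$\sum_jv_j\varphi(A_j)=0$ for all polynomials $\varphi$ of degree less than
$D$. In particular $\sum_jv_j=0$.

Use the coordinates $p_1,\dots,p_{d_X-1}$. Let $G_0$ be uniform, and let
$\zeta$ be a smooth probability density with compact support inside the
simplex. For small $\varepsilon>0$, define $G_1$ by adding
$-\varepsilon\partial_v\zeta$ to the density of $G_0$. This increases
$u^\top\bar p$ by $\varepsilon$.

Choose a basis of the lattice generated by the $A_j$, so that generating
functions are Laurent polynomials in a variable $z$. Put
$\Pi=1+\sum_{j<d_X}p_j(z^{A_j}-1)$ and $V=\sum_jv_jz^{A_j}$. Then
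$P^n_{G_1}-P^n_{G_0}$ has generating function
$\varepsilon nV\int\zeta\,\Pi^{n-1}\mathrm dp$.

By the choice of $v$, the function $V$ vanishes to order $D$ at
$z=\mathbf 1$. It thus lies in the $D$-th power of the ideal of that point,
and this ideal is generated by the $z^{A_j}-1$. So
$V=\sum_{|\beta|=D}V_\beta\prod_{j<d_X}(z^{A_j}-1)^{\beta_j}$ for some Laurent
polynomials $V_\beta$. Since
\[
  \Pi^{n-1}\prod_j(z^{A_j}-1)^{\beta_j}
  =\frac{\partial_p^\beta\,\Pi^{n+D-1}}{(n+D-1)_D},
\]
integration by parts yields
\begin{equation}\label{eq:shift}
  |P^n_{G_1}(y)-P^n_{G_0}(y)|\lesssim\varepsilon n^{1-D}
  \sum_{s}\int_{\operatorname{supp}\zeta}P_p^{n+D-1}(y-s)\,\mathrm dp,
\end{equation}
where $s$ runs over a fixed finite subset of the lattice.

Write $s=Aw$, where $w$ is an integer vector whose entries add up to $1-D$.
This is possible because $A_{d_X}=0$. Consider the tables $x$ of size $n+D-1$
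with $Ax=y-s$. Under $G_0$, all tables of size $n$ are equally likely, with
probability $\asymp n^{1-d_X}$. Each $x$ contributes $\lesssim n^{1-d_X}$ to
the integral in \eqref{eq:shift}.

The $x$ such that $x+w\geq0$ map injectively to tables of size $n$ with
aggregate $y$, so they contribute $\lesssim P^n_{G_0}(y)$ in total. The others
have a bounded entry. As the $p_j$ are bounded below on the support of $\zeta$,
their total contribution is exponentially small in $n$. It is therefore also
$\lesssim P^n_{G_0}(y)$ for every attainable $y$.

We conclude that $|P^n_{G_1}/P^n_{G_0}-1|\lesssim\varepsilon n^{1-D}$. The
divergences of the stations add up to $O(K\varepsilon^2N^{2-2D})$. Taking
$\varepsilon=\kappa\min(1,N^{D-1}/\sqrt K)$ with $\kappa$ small, the two-point
argument gives the result. \qed

\end{document}
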